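\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bV}{\bm{V}}
\newcommand{\Hd}{\mathcal{H}_k^d}
\newcommand{\QPC}{Q_{\mathrm{PrO}}}
\newcommand{\LPC}{\mathcal{L}_{\mathrm{PrO}}}
\newcommand{\KLD}{\mathrm{KLD}}
\newcommand{\KGD}{\mathrm{KGD}}

\begin{document}

\title{A Short Proof of Consistency for Variational Gradient Descent via Mixtures of Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictively oriented (PrO) posteriors minimise an entropy-regularised nonlinear loss, and can be approximated by a deterministic particle method called variational gradient descent.
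\citet{liu2025} proved that, with $N$ particles and time horizon $T$, the expected time average of the squared kernel gradient discrepancy is $O(1/T + 1/N)$.
Their proof differentiates the free energy of the joint law of the particles, then controls the second variation of the loss uniformly over all distributions.
We give a short proof in which neither of these steps is needed.
The Gibbs density of the particles is a finite sum of product densities, and the one inequality that we need is preserved under sums, so the nonlinearity never has to be estimated.
A change of variables then finishes the proof.
The same argument gives a high-probability bound, and applies to models with unbounded scores, including Gaussian linear regression.
\end{abstract}

\section{Introduction}
\label{sec: intro}

The \emph{predictively oriented} (PrO) \emph{posterior} is an alternative to the Bayesian posterior, intended for statistical models that may be misspecified \citep{shen2025,mclatchie2025}.
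Its density is known only implicitly, which makes it harder to compute.
One solution is \emph{variational gradient descent} \citep[VGD;][]{wang2019,chazal2025}, which extends Stein variational gradient descent \citep[SVGD;][]{liu2016} to losses that are nonlinear in the distribution.
The main convergence guarantee for VGD in this setting is Theorem 2 of \citet{liu2025}, whose proof has two parts:
\begin{enumerate}
\item \emph{Entropy dissipation}: The free energy of the joint law of the $N$ particles is differentiated in time.
This method was introduced for SVGD by \citet{banerjee2025} and carried over to VGD by \citet{chazal2025}.
It also underlies recent analyses of other variants of SVGD \citep{he2026,teolis2026}.
\item \emph{Control of the nonlinearity}: The derivative contains remainder terms, one of which involves the second variation of the loss.
These are bounded uniformly over all distributions, using a bound on the kernel-weighted score of the model.
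\end{enumerate}
We are not aware of any other proof of this theorem.

This paper shows that \emph{the nonlinear problem is a convex combination of linear ones}, and that the theorem follows quickly from this fact.
There are three contributions:
\begin{itemize}
\item \emph{Removing the nonlinearity:} We write the $N$-particle Gibbs density as a sum of product densities.
For a product density the required calculation is one application of the chain rule, and Jensen's inequality passes the result to the sum.
\item \emph{A short proof of consistency:} Combining this with a change of variables proves the theorem of \citet{liu2025} under its original assumptions.
The only outside results used are the reproducing property of a kernel and the basic theory of ordinary differential equations.
\item \emph{Weaker assumptions and a stronger conclusion:} The proof bounds an exponential moment, and does not need the score to be bounded.
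This responds to Remark 4 of \citet{liu2025}, where weaker assumptions were called for.
\end{itemize}

\noindent Section~\ref{sec: methods} states the results, Section~\ref{sec: regression} applies them to Gaussian regression, and Section~\ref{sec: discuss} discusses their scope.
Complete proofs are given in Appendix~\ref{app: proofs}.

\section{Methods}
\label{sec: methods}

Section~\ref{subsec: set-up} defines the algorithm and the measure of its error.
Section~\ref{subsec: consistency} states the consistency theorem and explains the idea of the proof, and Section~\ref{subsec: weaker} records what else the proof gives.

\subsection{Variational Gradient Descent for the PrO Posterior}
\label{subsec: set-up}

Fix a dataset $\{(x_\ell,y_\ell)\}_{\ell=1}^n$ and a statistical model with parameter $\theta \in \R^d$, and abbreviate the likelihood of the $\ell$th datum to $p_\ell(\theta) := p_\theta(y_\ell | x_\ell)$.
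Let $Q_0$ be a prior distribution with positive density $q_0$.
Let $k$ be a symmetric positive semi-definite kernel on $\R^d$, with reproducing kernel Hilbert space $\mathcal{H}_k$, and let $\Hd$ be the product of $d$ copies of this space.
The operators $\nabla_1$ and $\Delta_1$ act on the first argument of $k$.
We write $\lesssim$ for an inequality that holds everywhere up to a constant factor.

\paragraph{Predictively Oriented Posterior}

With $\KLD$ the Kullback--Leibler divergence, the PrO posterior $\QPC$ is the distribution $Q$ that minimises
\begin{align*}
\LPC(Q) + \KLD(Q \| Q_0), \qquad \LPC(Q) := - \sum_{\ell=1}^n \log \int p_\ell \; \dd Q .
\end{align*}
The objective enters the algorithm only through the vector field
\begin{align}
b_Q(\theta) := \nabla \log q_0(\theta) + \sum_{\ell=1}^n \frac{\nabla p_\ell(\theta)}{\int p_\ell \; \dd Q} , \label{eq: b}
\end{align}
which in the notation of \citet{liu2025} is $\nabla \log q_0 - \nabla_{\mathrm{V}} \LPC(Q)$.

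\paragraph{Particle Dynamics}

VGD draws $\theta_1^0,\dots,\theta_N^0$ independently from a distribution $\mu_0$, and then solves
\begin{align}
\frac{\dd \theta_i^t}{\dd t} = \frac{1}{N} \sum_{j=1}^N \left\{ k(\theta_j^t,\theta_i^t) \, b_{Q_N^t}(\theta_j^t) + \nabla_1 k(\theta_j^t,\theta_i^t) \right\} , \qquad Q_N^t := \frac{1}{N} \sum_{j=1}^N \delta_{\theta_j^t} . \label{eq: ode}
\end{align}
All expectations and probabilities below refer to the initial draw.

\paragraph{Kernel Gradient Discrepancy}

Error is measured by the kernel gradient discrepancy (KGD) of \citet{chazal2025}.
We need it only for finitely supported $Q$, where no question of integrability arises and
\begin{align}
\KGD_k(Q) := \sup_{\|u\|_{\Hd} \leq 1} \left| \int \left\{ b_Q \cdot u + \nabla \cdot u \right\} \dd Q \right| . \label{eq: KGD}
\end{align}

\subsection{Consistency of VGD}
\label{subsec: consistency}

To make the constants explicit, put $f_0 := \log q_0$ and $f_\ell := \log p_\ell$ for $\ell = 1,\dots,n$, and introduce the linear operator
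\begin{align*}
\mathcal{A} g(\theta) := k(\theta,\theta) \Delta g(\theta) + \nabla_1 k(\theta,\theta) \cdot \nabla g(\theta) .
\end{align*}
Using the symbol $\mu_0$ also for the density of the initial distribution, set
\begin{align}
C_k & := - \inf_\theta \Delta_1 k(\theta,\theta) - \sum_{\ell=0}^n \inf_\theta \mathcal{A} f_\ell(\theta) , \label{eq: Ck} \\
C_0 & := \int h \; \dd \mu_0 , \qquad h(\theta) := \log \frac{\mu_0(\theta)}{q_0(\theta)} + \sum_{\ell=1}^n \log \frac{\sup_\vartheta p_\ell(\vartheta)}{p_\ell(\theta)} . \label{eq: C0}
\end{align}
Neither constant depends on $N$ or $T$, and $C_0$ is the constant obtained in the original proof.
Appendix~\ref{app: main} gives our proof of the following:

\begin{theorem}[Consistency of VGD; Theorem 2 of \citealp{liu2025}]
\label{thm: main}
Suppose that:
\begin{enumerate}
\item[(i)] \emph{Initialisation:} $\mu_0$ has a bounded density and bounded support.
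\item[(ii)] \emph{Kernel:} $k \in C^2(\R^d \times \R^d)$ and $\|\nabla_1 k(\theta,\vartheta)\| \lesssim 1 + \|\theta\| + \|\vartheta\|$, while $\Delta_1 k(\theta,\theta)$ and $\nabla_1 k(\theta,\theta) \cdot \nabla \log q_0(\theta)$ are bounded.
\item[(iii)] \emph{Prior:} $\log q_0 \in C^2(\R^d)$ and $|k(\theta,\vartheta)| \, \|\nabla \log q_0(\theta)\| \lesssim 1 + \|\theta\| + \|\vartheta\|$, while $k(\theta,\theta) \Delta \log q_0(\theta)$ is bounded.
\item[(iv)] \emph{Model:} each $p_\ell \in C^2(\R^d)$ is positive and bounded, and the following are bounded:
\begin{align*}
\sqrt{k(\theta,\theta)} \, \frac{\|\nabla p_\ell(\theta)\|}{p_\ell(\theta)} , \qquad k(\theta,\theta) \, \frac{|\Delta p_\ell(\theta)|}{p_\ell(\theta)} , \qquad \|\nabla_1 k(\theta,\theta)\| \, \frac{\|\nabla p_\ell(\theta)\|}{p_\ell(\theta)} .
\end{align*}
\end{enumerate}
Then $C_0$ and $C_k$ are finite, \eqref{eq: ode} has a unique solution for all time, and for all $N \geq 1$ and $T > 0$,
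\begin{align}
\frac{1}{T} \int_0^T \E[ \KGD_k^2(Q_N^t) ] \; \dd t \leq \frac{C_0}{T} + \frac{C_k}{N} . \label{eq: main}
\end{align}
\end{theorem}

The idea is to weight each configuration $\bth = (\theta_1,\dots,\theta_N)$ by the unnormalised Gibbs density
\begin{align}
\pi(\bth) := \prod_{j=1}^N q_0(\theta_j) \; \prod_{\ell=1}^n \Bigg( \frac{1}{N} \sum_{j=1}^N p_\ell(\theta_j) \Bigg)^{\! N} , \label{eq: pi}
\end{align}
and to show that the flow of \eqref{eq: ode} expands $\pi$-mass at an exponential rate of at least $N \, \KGD_k^2 - C_k$.
The total mass is finite, so this rate cannot be large for long.
To obtain the rate we multiply out the $N$th powers in \eqref{eq: pi}, which expresses $\pi$ as a sum of product densities.
The flux of the flow, meaning density times velocity, is \emph{linear} in the density, and $\KGD_k^2$ is a \emph{convex} function of the velocity field.
It is therefore enough to consider one product density at a time.

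\begin{remark}[Comparison to the original proof]
Appendix A.3 of \citet{liu2025} constructs the density of the particles at time $t$, justifies differentiating its free energy under the integral, applies a chain rule for second variations, and matches the outcome against a four-term formula for the KGD.
Three suprema over all distributions are then bounded by a change of measure.
These steps are all absent here.
In particular, we never differentiate the denominators in \eqref{eq: b} with respect to the particles.
\end{remark}

\begin{remark}[Origins of the ingredients]
The density \eqref{eq: pi} is standard in mean field analysis \citep{chen2022,mclatchie2026}, and is also used by \citet{liu2025}.
The fact that the discrepancy is the norm of the velocity field is familiar from SVGD \citep{liu2016}.
For a product with identical factors, our identity \eqref{eq: product} is the calculation in Theorem 1 of \citet{banerjee2025}.
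We split the divergence in the same way as \citet{he2026}, and a pointwise form for singular kernels is Lemma 4.4 of \citet{teolis2026}.
Multiplying out a mixture likelihood, or an integer power of one, is the classical device of latent allocations \citep{diebolt1994,doucet2002}.
The change of variables \eqref{eq: mass} is known in statistical physics as the Kawasaki identity \citep{carberry2004}, a relative of the equality of \citet{jarzynski1997}; applying Jensen's inequality to it recovers the bound supplied by the entropy method.
To our knowledge, the new step is the reduction of VGD to product densities through linearity of the flux.
\end{remark}

\subsection{Weaker Assumptions and Tail Bounds}
\label{subsec: weaker}

The proof uses only a few consequences of (i)--(iv), and passes through an exponential moment on the way to \eqref{eq: main}.
It thus yields a more general result, as verified in Appendix~\ref{app: general}:

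\begin{theorem}[Consistency without bounded scores]
\label{thm: general}
Suppose that:
\begin{enumerate}
\item[(a)] \emph{Regularity:} $k$ and $f_0,\dots,f_n$ are $C^2$, and each $p_\ell$ is bounded.
\item[(b)] \emph{Finite constants:} $C_k < \infty$, and $\mu_0$ has a density for which $h$ is $\mu_0$-integrable.
\item[(c)] \emph{Growth:}
\begin{align}
\|\nabla_1 k(\theta,\vartheta)\| + \sum_{\ell=0}^n |k(\theta,\vartheta)| \, \|\nabla f_\ell(\theta)\| \lesssim 1 + \|\theta\| + \|\vartheta\| . \label{eq: growth}
\end{align}
\end{enumerate}
Then the conclusions of Theorem~\ref{thm: main} hold.
If also $h \leq H$ holds $\mu_0$-almost everywhere for a constant $H$, as it does under (i), then for each $N \geq 1$, $T > 0$ and $\delta \in (0,1)$, with probability at least $1 - \delta$,
\begin{align}
\frac{1}{T} \int_0^T \KGD_k^2(Q_N^t) \; \dd t \leq \frac{H}{T} + \frac{C_k}{N} + \frac{\log(1/\delta)}{NT} . \label{eq: tail}
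\end{align}
\end{theorem}

\section{Application to Gaussian Regression}
\label{sec: regression}

For a non-zero translation-invariant kernel, assumption (iv) forces each score $\nabla \log p_\ell$ to be bounded.
In Theorem~\ref{thm: general} it suffices for the score to grow at most linearly and for $\Delta \log p_\ell$ to be bounded below.
The difference matters already for Gaussian regression models that are linear in the parameter,
\begin{align}
p_\ell(\theta) \propto \exp\left( - \tfrac{1}{2} (y_\ell - B_\ell \theta)^\top \Sigma^{-1} (y_\ell - B_\ell \theta) \right) , \label{eq: linear}
\end{align}
where the matrix $B_\ell$ is determined by $x_\ell$ and $\Sigma$ is a known positive definite matrix.
Here the score is unbounded unless $B_\ell = 0$.
The next result is proved in Appendix~\ref{app: linear}:

\begin{proposition}[Regularity conditions for the linear model \eqref{eq: linear}]
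\label{prop: linear}
Let the $p_\ell$ be as in \eqref{eq: linear}, let $k$ be $C^2$ and translation-invariant, and let $\log q_0$ be $C^2$ with bounded Hessian.
If $\mu_0$ satisfies (i), then \eqref{eq: main} and \eqref{eq: tail} hold with
\begin{align*}
C_k = - \Delta_1 k(0,0) + k(0,0) \Bigg\{ - \inf_\theta \Delta \log q_0(\theta) + \sum_{\ell=1}^n \mathrm{tr}( B_\ell^\top \Sigma^{-1} B_\ell ) \Bigg\} .
\end{align*}
\end{proposition}

\noindent The quadratic and linear regression models in the simulation study of \citet{liu2025} both have the form \eqref{eq: linear}, and both lie outside the assumptions of their theorem.

\section{Discussion}
\label{sec: discuss}

The nonlinearity of the PrO loss contributes a Jensen gap to the rate at which VGD expands mass.
This gap has the favourable sign and can be discarded, which shortens the proof of consistency and removes the need for a bounded score.

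The reduction relies on the logarithmic form of $\LPC$, so it does not replace the results for general losses in \citet{chazal2025} and in the appendix of \citet{liu2025}.
Like the original theorem, our results concern continuous time and a fixed kernel, and they measure error only in KGD.
It would be useful to know whether the same reduction can transfer discrete-time guarantees for SVGD \citep{banerjee2025,zliu2026} to the PrO posterior.

\newpage

\appendix

\section{Proofs}
\label{app: proofs}

Appendix~\ref{app: prelim} states the two textbook facts that we use.
Theorem~\ref{thm: main} is proved in Appendix~\ref{app: main}, Theorem~\ref{thm: general} in Appendix~\ref{app: general}, and Proposition~\ref{prop: linear} in Appendix~\ref{app: linear}.

\subsection{Preliminary Results}
\label{app: prelim}

\paragraph{Reproducing Property}

If $k$ is $C^2$, then $\nabla_1 k(\theta,\cdot) \in \Hd$, every $u \in \Hd$ is $C^1$, and for all $\theta, a \in \R^d$,
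\begin{align}
a \cdot u(\theta) + (\nabla \cdot u)(\theta) = \langle k(\theta,\cdot) \, a + \nabla_1 k(\theta,\cdot) , u \rangle_{\Hd} ; \label{eq: reproducing}
\end{align}
see \citet[Lemma 4.34 and Corollary 4.36]{steinwart2008}.

\paragraph{Liouville's Formula}

If $\bV$ is a $C^1$ vector field on a Euclidean space with $\|\bV(\bth)\| \lesssim 1 + \|\bth\|$, then $\dot{\bth} = \bV(\bth)$ has a unique solution for all time from each starting point.
The solution maps $F_t$ are $C^1$ diffeomorphisms of the space, and
\begin{align}
\det D F_T(\bth) = \exp \int_0^T (\nabla \cdot \bV)(F_t(\bth)) \; \dd t ; \label{eq: Liouville}
\end{align}
see \citet[Chapters III and V]{hartman2002}.

\subsection{Proof of Theorem~\ref{thm: main}}
\label{app: main}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Multiplying $p_\ell$ by a positive constant changes neither $b_Q$, $h$, $C_k$ nor the assumptions, so we take $\sup_\theta p_\ell(\theta) = 1$.

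\smallskip

\noindent \textit{Step 1: Using the assumptions.}
We check that $h$ is $\mu_0$-integrable, that $C_k$ is finite, and that the growth bound \eqref{eq: growth} holds.
The first holds because $\mu_0 \log \mu_0$ and the $f_\ell$ are bounded on the compact support of $\mu_0$.
The second follows term by term from (ii)--(iv), since $\Delta f_\ell = \Delta p_\ell / p_\ell - \|\nabla p_\ell\|^2 / p_\ell^2$ for $\ell \geq 1$.
In \eqref{eq: growth}, only the terms with $\ell \geq 1$ are not covered by (ii) and (iii).
The function $\vartheta \mapsto k(\vartheta,\vartheta)$ has gradient $2 \nabla_1 k(\vartheta,\vartheta)$, so it grows at most quadratically, and (iv) gives
\begin{align*}
|k(\theta,\vartheta)| \, \|\nabla f_\ell(\theta)\| \leq \sqrt{k(\vartheta,\vartheta)} \, \sqrt{k(\theta,\theta)} \, \|\nabla f_\ell(\theta)\| \lesssim 1 + \|\vartheta\| .
\end{align*}

\smallskip

\noindent \textit{Step 2: Product densities.}
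For any positive $C^2$ function $\rho$ on $(\R^d)^N$, define an element $v^\rho_{\bth} \in \Hd$ and a $C^1$ vector field $\bV^\rho$ on $(\R^d)^N$ by
\begin{align*}
v^\rho_{\bth} := \frac{1}{N} \sum_{j=1}^N \left\{ k(\theta_j,\cdot) \nabla_{\theta_j} \log \rho(\bth) + \nabla_1 k(\theta_j,\cdot) \right\} , \qquad \bV^\rho(\bth) := \big( v^\rho_{\bth}(\theta_i) \big)_{i=1}^N .
\end{align*}
By \eqref{eq: reproducing}, for all $u \in \Hd$,
\begin{align}
\sum_{i=1}^N \left\{ \nabla_{\theta_i} \log \rho(\bth) \cdot u(\theta_i) + (\nabla \cdot u)(\theta_i) \right\} = N \langle v^\rho_{\bth} , u \rangle_{\Hd} . \label{eq: Riesz}
\end{align}
Suppose now that $\rho(\bth) \propto \prod_j e^{g_j(\theta_j)}$ is a product.
Then $\theta_i$ enters $v^\rho_{\bth}(\theta_i)$ only as the point of evaluation and through the $i$th summand, $k(\theta_i,\cdot) \nabla g_i(\theta_i) + \nabla_1 k(\theta_i,\cdot)$.
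The chain rule therefore gives
\begin{align*}
\nabla_{\theta_i} \cdot \big[ v^\rho_{\bth}(\theta_i) \big] = (\nabla \cdot v^\rho_{\bth})(\theta_i) + \frac{1}{N} \left\{ \mathcal{A} g_i(\theta_i) + \Delta_1 k(\theta_i,\theta_i) \right\} .
\end{align*}
Add $\nabla_{\theta_i} \log \rho(\bth) \cdot v^\rho_{\bth}(\theta_i)$ to both sides, sum over $i$, and use \eqref{eq: Riesz} with $u = v^\rho_{\bth}$, to obtain
\begin{align}
\frac{\nabla \cdot (\rho \bV^\rho)}{\rho}(\bth) = N \|v^\rho_{\bth}\|_{\Hd}^2 + \frac{1}{N} \sum_{i=1}^N \left\{ \mathcal{A} g_i(\theta_i) + \Delta_1 k(\theta_i,\theta_i) \right\} . \label{eq: product}
\end{align}

\smallskip

\noindent \textit{Step 3: Summing the products.}
Let $\pi$ be as in \eqref{eq: pi} and let $Q_N := \frac{1}{N} \sum_j \delta_{\theta_j}$.
Then $\nabla_{\theta_j} \log \pi(\bth) = b_{Q_N}(\theta_j)$.
Thus \eqref{eq: ode} reads $\dot{\bth} = \bV^\pi(\bth)$, and \eqref{eq: KGD} and \eqref{eq: Riesz} show that $\KGD_k(Q_N) = \|v^\pi_{\bth}\|_{\Hd}$.

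By the multinomial theorem, $\pi$ is a finite sum of positive products,
\begin{align*}
\pi = \sum_m \rho_m , \qquad \rho_m(\bth) \propto \prod_{j=1}^N \Bigg\{ q_0(\theta_j) \prod_{\ell=1}^n p_\ell(\theta_j)^{m_{\ell j}} \Bigg\} ,
\end{align*}
where $m$ runs over the arrays of non-negative integers with $\sum_j m_{\ell j} = N$ for each $\ell$.
For $\rho = \rho_m$ we have $g_j = f_0 + \sum_{\ell} m_{\ell j} f_\ell$.
As the weights $m_{\ell j}/N$ sum to one over $j$, the last term of \eqref{eq: product} is at least $-C_k$.

Since $\rho \nabla \log \rho = \nabla \rho$, both $\rho v^\rho$ and $\rho \bV^\rho$ are additive in $\rho$.
Hence $\pi \bV^\pi = \sum_m \rho_m \bV^{\rho_m}$, and at each $\bth$ the element $v^\pi = \sum_m (\rho_m / \pi) v^{\rho_m}$ is a convex combination.
By \eqref{eq: product} and convexity of the squared norm,
\begin{align}
\Omega := \frac{\nabla \cdot (\pi \bV^\pi)}{\pi} \geq \sum_m \frac{\rho_m}{\pi} \left\{ N \|v^{\rho_m}\|_{\Hd}^2 - C_k \right\} \geq N \, \KGD_k^2(Q_N) - C_k . \label{eq: expansion}
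\end{align}

\smallskip

\noindent \textit{Step 4: Changing variables.}
From $\int p_\ell \, \dd Q_N \geq p_\ell(\theta_j)/N$ we have $\|b_{Q_N}(\theta_j)\| \leq N \sum_{\ell=0}^n \|\nabla f_\ell(\theta_j)\|$.
So $\bV^\pi$ grows at most linearly by \eqref{eq: growth}, and it has a global flow $F_t$.
Since $\Omega = \nabla \cdot \bV^\pi + \bV^\pi \cdot \nabla \log \pi$, Liouville's formula \eqref{eq: Liouville} and the chain rule give
\begin{align}
\int \exp\left( \int_0^T \Omega(F_t(\bth)) \; \dd t \right) \pi(\bth) \; \dd \bth = \int \pi(F_T(\bth)) \det D F_T(\bth) \; \dd \bth = \int \pi(\bth) \; \dd \bth . \label{eq: mass}
\end{align}
The right side is at most $1$, because $p_\ell \leq 1$.
On the left side we use \eqref{eq: expansion}, together with the inequality of arithmetic and geometric means, which shows that wherever $\prod_j \mu_0(\theta_j) > 0$,
\begin{align*}
\pi(\bth) \geq \prod_{j=1}^N \Bigg\{ q_0(\theta_j) \prod_{\ell=1}^n p_\ell(\theta_j) \Bigg\} = \prod_{j=1}^N e^{-h(\theta_j)} \mu_0(\theta_j) .
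\end{align*}
The result is
\begin{align}
\E[e^X] \leq 1 , \qquad X := N \int_0^T \KGD_k^2(Q_N^t) \; \dd t - C_k T - \sum_{j=1}^N h(\theta_j^0) . \label{eq: exponential}
\end{align}
As $X \leq e^X - 1$, it follows that $\E[X] \leq 0$.
Since $\E[h(\theta_j^0)] = C_0$, dividing by $NT$ and applying Tonelli's theorem gives \eqref{eq: main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: general}}
\label{app: general}

\begin{proof}[Proof of Theorem~\ref{thm: general}]
Steps 2--4 above use only (a) and the conclusions of Step 1, which are (b) and (c).
Thus \eqref{eq: exponential} and the conclusions of Theorem~\ref{thm: main} hold.
By \eqref{eq: exponential} and Markov's inequality, $X \leq \log(1/\delta)$ with probability at least $1 - \delta$.
Since $\sum_j h(\theta_j^0) \leq NH$ almost surely, this gives \eqref{eq: tail}.
Finally, under (i) the density $\mu_0$ is bounded and each $f_\ell$ is bounded on its support, so a finite $H$ exists.
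\end{proof}

\subsection{Proof of Proposition~\ref{prop: linear}}
\label{app: linear}

\begin{proof}[Proof of Proposition~\ref{prop: linear}]
We verify the assumptions of Theorem~\ref{thm: general}.
Assumption (a) is immediate, and $h$ is $\mu_0$-integrable as in Step 1.
By \eqref{eq: reproducing} and translation invariance, the norms $\|k(\theta,\cdot)\|_{\mathcal{H}_k}$ and $\|\nabla_1 k(\theta,\cdot)\|_{\Hd}$ do not depend on $\theta$, so $k$ and $\nabla_1 k$ are bounded by the Cauchy--Schwarz inequality.
Each $f_\ell$ has a bounded Hessian, so its gradient grows at most linearly, and (c) holds.
Since $k(\theta,\theta)$ is constant we have $\nabla_1 k(\theta,\theta) = 0$, and thus $\mathcal{A} = k(0,0) \Delta$.
Substituting $\Delta_1 k(\theta,\theta) = \Delta_1 k(0,0)$ and, for $\ell \geq 1$, $\Delta f_\ell = - \mathrm{tr}(B_\ell^\top \Sigma^{-1} B_\ell)$ into \eqref{eq: Ck} gives the stated value of $C_k$.
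This value is finite, so (b) holds.
\end{proof}

\end{document}
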